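# Avoidance of Bad Local Minima in Wide Neural Networks with Smooth Rectifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks with smooth activations have bad local minima for data of positive measure. Whether training falls into them is a separate question, and the general answers known in the mean-field regime assume that the weights converge. We remove this assumption for 2-layer networks with convex smooth rectifiers. Take any finite set of inputs in convex position, such as distinct unit vectors, any labels, and the squared, logistic or cross-entropy loss. We prove that unregularized gradient flow drives the loss to zero with probability tending to one as the width grows, and we give a rate. The initialization may have any scale, but its tails must match those of the activation. Laplace tails suffice for SoftPlus, and Gaussian tails suffice for the Gaussian smoothing of ReLU. Some tail condition is necessary, since a bad local minimum can capture a compactly supported initialization at every width.

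## 1 Introduction

Bad local minima are studied because we want to know whether gradient methods get stuck in them. For smooth activations they exist however wide the network is. Ding et al. (2022) and Petzka & Sminchisescu (2021) construct them for the sigmoid. Anonymous (n.d.) constructs them for a large class of analytic activations, including SoftPlus, on data of positive measure. That work regards these minima as fairly harmless, because a non-increasing path leads away from them, and asks for a study of the minima that really affect training. Gradient flow need not follow such a path, so the question has to be answered through the dynamics.

In the kernel regime the features barely move, and convergence to zero loss is well understood. Much less is known in the mean-field regime, where the features are learned. Chizat & Bach (2018) prove that *if* the infinite-width flow converges, then its limit is a global minimum. Petit et al. (2026) extend this to non-homogeneous smooth activations under the same hypothesis. The hypothesis excludes two behaviors that are hard to control: the residual may wander forever, and the weights may diverge. Divergence is common in experiments (Martinelli et al., 2025). Table 1 compares these results with ours.

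| Reference | Dynamics | Main condition |
|---|---|---|
| Du et al. (2019) | kernel scaling | non-parallel inputs |
| Mei et al. (2018), Wei et al. (2019) | mean-field | regularization, with noise or fresh neurons |
| Chen et al. (2022) | mean-field, fixed output layer | linearly independent inputs |
| Chizat & Bach (2018), Petit et al. (2026) | mean-field | the flow is assumed to converge |
| This paper | mean-field | inputs in convex position, matching tails |

Table 1: Global convergence results for wide 2-layer networks.

We prove global convergence with no hypothesis on the trajectory. To our knowledge, this is the first such theorem for unmodified, unregularized mean-field training of SoftPlus networks that allows arbitrary labels and arbitrarily many samples in a fixed dimension.

The proof rests on *dormant* neurons, whose pre-activations are very negative on every sample. If the loss stays positive up to time $T$, then at many moments a polynomially small fraction of the neurons wakes up. These neurons grow exponentially until the residual changes, so the residual must change within time $O(\log T)$. Hardy's inequality shows that a gradient flow does not have enough energy to sustain this at every scale $T$.

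Our contributions are as follows.

- We show that a bad local minimum of a SoftPlus network can trap a set of initializations that does not shrink with the width (Proposition 1).
- We bound the loss at all times and all large widths, for any output dimension and any convex loss with Lipschitz gradient (Theorem 1).
- We deduce that the limiting loss is exactly zero at every sufficiently large finite width, with probability tending to one (Theorem 3).

Section 4 describes the trap, Section 5 proves the loss bound, and Section 6 passes to zero loss. The longer proofs are in Appendix A.

## 2 Related works

### 2.1 Existence of bad local minima

Fukumizu & Amari (2000) show that duplicating a neuron can turn a local minimum into a plateau of local minima. Petzka & Sminchisescu (2021) extend this to deep networks, and Ding et al. (2026) describe the geometry of the plateau. Ding et al. (2022) and Anonymous (n.d.) choose labels by using the linear independence of derivatives of the activation. We use their method in Section 4. When the width is at least the number of samples, there are no bad valleys or basins (Venturi et al., 2019; Li et al., 2022).

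### 2.2 Global convergence of wide networks

Chizat & Bach (2018) introduce escape regions, in which a small population of neurons grows without bound while the residual is nearly constant. Our Proposition 3 is a quantitative finite-sample version of this idea, close to the construction of Petit et al. (2026) for asymptotically homogeneous activations. Wei et al. (2019) obtain a rate by injecting fresh neurons and comparing their exponential growth with a norm bound that comes from weight decay. In our argument, dormant neurons replace the injection and Hardy's inequality replaces the weight decay.

Chizat (2022) gives global rates for a conic flow on non-degenerate sparse problems. Glasgow & Bruna (2026) transfer an assumed decay of the mean-field loss to finite width. For the non-smooth ReLU, gradient flow can fail at every width (Boursier & Flammarion, 2024).

## 3 Notation and setup

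Let $x_1,\dots,x_N\in\mathbb R^{d_X}$ be the inputs, and put $\xi_i=(x_i,1)$.

**Definition 1.** *The inputs are in convex position if no $x_i$ lies in the convex hull of the others.*

Distinct points on a sphere are in convex position, and so are distinct binary vectors. Any distinct inputs can be put in convex position by appending the coordinate $|x|^2$.

A neuron is a vector $\theta=(a,w)\in\mathbb R^{d_Y}\times\mathbb R^{d_X+1}=\mathbb R^n$, where $w$ includes the hidden bias. The network of width $m$ has weights $W=(b,\theta_1,\dots,\theta_m)$. Its outputs and norm are

$$F_i(W)=b+\frac1m\sum_{j=1}^m a_j\,\sigma(w_j\cdot\xi_i),\qquad \|W\|^2=|b|^2+\frac1m\sum_{j=1}^m|\theta_j|^2 .$$

The empirical loss is $\mathcal R(W)=\ell(F(W))$. Throughout, $\ell:\mathbb R^{d_Y\times N}\to\mathbb R$ is convex, has a Lipschitz gradient, and has infimum $0$. Examples are the squared loss $\frac12|F-Y|^2$, and the logistic and softmax cross-entropy losses with hard labels.

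The *residual* is $r=(r_1,\dots,r_N)=-\nabla\ell(F)$. Define

$$g_r(w)=\sum_i r_i\,\sigma(w\cdot\xi_i),\qquad \Phi_r(\theta)=a\cdot g_r(w).$$

We train by the gradient flow of $\mathcal R$ in the norm $\|\cdot\|$, which is the usual mean-field scaling. Thus $\dot b=\sum_i r_i$, and every neuron solves $\dot\theta=\nabla\Phi_{r(t)}(\theta)$, that is,

$$\dot a=\sum_i r_i\,\sigma(w\cdot\xi_i),\qquad \dot w=\sum_i (a\cdot r_i)\,\sigma'(w\cdot\xi_i)\,\xi_i. \tag{1}$$

Write $\mathcal R(t)=\mathcal R(W(t))$. Since $\dot{\mathcal R}=-\|\dot W\|^2$, we have

$$\int_0^\infty\|\dot W\|^2dt\le\mathcal R(0),\qquad \|W(t)\|\le\|W(0)\|+\sqrt{t\,\mathcal R(0)}. \tag{2}$$

In particular, the flow exists for all time when $\sigma\in C^2$. We set $b(0)=0$ and draw the $\theta_j(0)$ independently from a law $\mu_0$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the inputs, on $\ell,\sigma,\mu_0$, and on the comparison output $F^\circ$ introduced below. They never depend on the width, on time, or on the parameters $\varepsilon,\eta,q$.

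## 4 A bad local minimum that traps at every width

We first show that convex position does not make the loss surface benign, and that a non-increasing path to the optimum does not protect gradient flow.

**Proposition 1.** *Let $\sigma$ be SoftPlus, let $\ell$ be the squared loss, and let $d_X=2$, $d_Y=1$, $N=14$. There are a nonempty open set of datasets with inputs in convex position and an open ball $U\subset\mathbb R^4$ with the following property. For each of these datasets there is $\mathcal R^*>0$ such that, for every $m\ge2$:*

1. *the network has a local minimum with loss $\mathcal R^*$ that is not global;*
2. *if all neurons start in $U$, then $\mathcal R(t)\to\mathcal R^*$.*

*Proof.* See Appendix A.1. □

## 5 Decay of the loss in wide networks

From now on the inputs are in convex position, and the two assumptions below hold with the same $p\ge1$.

### 5.1 Activations and initializations

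**Assumption 1.** *The activation is $C^2$, with $\sigma'>0$ and $\sigma(-\infty)=0$. Moreover:*

- *(a) $0\le\sigma''(z)\le C(1+|z|)^{p-1}\sigma'(z)$ for all $z$;*
- *(b) $\sigma'(z)\le Ce^{-c|z|^p}$ for $z\le0$;*
- *(c) $\sigma(z)-z$ is bounded for $z\ge0$.*

**Lemma 1.** *SoftPlus, $\log(1+e^z)$, satisfies Assumption 1 with $p=1$. The Gaussian smoothing of ReLU, $\mathbb E(z+\zeta)_+$ with $\zeta\sim\mathcal N(0,1)$, satisfies it with $p=2$. Assumption 1 implies $\sigma'\le1$ and*

$$|\sigma(z)-z_+|+|z|\,|\sigma'(z)-\mathbf 1_{z>0}|\le C, \tag{3}$$

$$\sigma'(z)\ge ce^{-C|z|^p},\qquad \sigma(z)+\sigma'(z)+\sigma''(z)\le Ce^{-c|z|^p}\qquad(z\le0), \tag{4}$$

$$\sigma(z)\le C(1+|z|)\,\sigma'(z). \tag{5}$$

*Proof.* See Appendix A.2. □

**Assumption 2.** *The law $\mu_0$ has a finite second moment, and $\mu_0(d\theta)\ge ce^{-C|\theta|^p}d\theta$.*

Independent Gaussian coordinates of any positive variances satisfy this with $p=2$. Independent Laplace or logistic coordinates of any scales satisfy it with $p=1$. It also holds for any law with finite second moment after mixing in an arbitrarily small proportion of such a law.

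Put $B_0=1+\int|\theta|^2d\mu_0$.

**Lemma 2.** *There are $C_0,\beta>0$ such that the following hold with probability tending to one as $m\to\infty$.*

1. *$\|W(0)\|^2\le B_0$.*
2. *For every $\lambda\in[1,\beta\log m]$, every closed ball of radius $e^{-\lambda}$ inside $\{|\theta|\le\lambda^{1/p}\}$ contains at least $e^{-C_0\lambda}m$ of the initial neurons.*

*Proof.* See Appendix A.3. □

We call an initialization with these two properties *admissible*. The rest of the argument is deterministic. An admissible initialization has $\mathcal R(0)\le C$. Since $\ell\ge0$ has a Lipschitz gradient, $|r|^2\le C\mathcal R$. Hence there is a constant $B\ge1$ such that

$$|r(t)|\le B,\qquad \|W(t)\|^2\le C(1+t)\qquad\text{for all }t\ge0. \tag{6}$$

### 5.2 The residual varies slowly

Let $V(T)=\int_0^T|\dot r|\,dt$.

**Lemma 3.** *For every admissible initialization, $\int_1^\infty V(T)\,T^{-2}\,dT\le C$.*

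*Proof.* The Cauchy–Schwarz inequality gives $|\dot r|\le C|\dot F|\le C(1+\|W\|)\|\dot W\|$. Also,

$$\frac{1+\|W(t)\|}{\max(1,t)}\le\frac{C}{\max(1,t)}+\frac1t\int_0^t\|\dot W\|\,ds .$$

Hardy's inequality states that the map $h\mapsto t^{-1}\int_0^th$ has norm $2$ on $L^2(0,\infty)$. By (2), the right side therefore has $L^2$ norm at most $C$. Fubini's theorem and Cauchy–Schwarz now give

$$\int_1^\infty\frac{V(T)}{T^2}dT=\int_0^\infty\frac{|\dot r|}{\max(1,t)}dt\le C\Big(\int_0^\infty\|\dot W\|^2dt\Big)^{1/2}\le C.\qquad\square$$

### 5.3 Dormant neurons force the residual to vary

Fix any comparison output $F^\circ\in\mathbb R^{d_Y\times N}$. For the squared loss, one takes $F^\circ=Y$.

**Definition 2.** *A time $t_0>0$ is an $\eta$-drift time if there are a sample $i$ and a unit vector $e\in\mathbb R^{d_Y}$ such that*

$$\int_t^{t_0}e\cdot r_i(s)\,ds\ge\eta\,(t_0-t)\qquad\text{for all }t\in[0,t_0]. \tag{7}$$

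A persistent excess loss produces many such times. The second half of the next proof is the classical argument of Pliss (1972).

**Lemma 4.** *Let the initialization be admissible, $\varepsilon\in(0,1]$, $T\ge B_0/\varepsilon$, and $\mathcal R(T)\ge\ell(F^\circ)+\varepsilon$. Put $\eta=\varepsilon/(4+4\sum_i|F_i^\circ|)$. Then $(0,T]$ contains a set $E$ of $\eta$-drift times with Lebesgue measure $|E|\ge\eta T/(B+1)$.*

*Proof.* For $t\le T$, convexity gives $\langle r,F^\circ-F\rangle\ge\mathcal R(t)-\ell(F^\circ)\ge\varepsilon$. By (1),

$$\langle r,F\rangle=\frac12\frac d{dt}\Big(|b|^2+\frac1m\sum_j|a_j|^2\Big).$$

Hence $\langle\int_0^Tr,F^\circ\rangle\ge\varepsilon T-B_0/2\ge\varepsilon T/2$. So there are $i$ and a unit vector $e$ with $\int_0^Te\cdot r_i\ge2\eta T$.

Let $h(t)=\int_0^te\cdot r_i-\eta t$, and let $E$ be the set of $t\in(0,T]$ with $h(t)=\max_{[0,t]}h$. Every point of $E$ satisfies (7). The set $h(E)$ contains $(0,\eta T]$, and $h$ is $(B+1)$-Lipschitz. This gives the bound on $|E|$. □

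At each drift time, a whole ball of initial neurons wakes up. The next proposition requires no convergence or slow variation of $r$.

**Proposition 2.** *There are constants $K\ge1$ and $c_0\in(0,1]$ with the following property. Let $\eta\in(0,1]$, and let $T$ satisfy $S:=(\log T)^{1/p}\ge K/\eta$. Put $\lambda=(KS/\eta)^p$. Let $r(\cdot)$ be any continuous path with $|r|\le B$, and let $t_0\le T$ be an $\eta$-drift time. Then there is a closed ball of radius $e^{-\lambda}$ inside $\{|\theta|\le\lambda^{1/p}\}$ such that every solution of (1) starting in it satisfies*

$$|\theta(t_0)|\ge S,\qquad \Phi_{r(t_0)}(\theta(t_0))\ge c_0\eta^2|\theta(t_0)|^2 .$$

*Proof.* See Appendix A.4. □

Such a neuron grows exponentially until the residual moves.

**Proposition 3.** *There are constants $c_1,C_1>0$ with the following property. Let $|\bar r|\le B$ and $q\in(0,1]$, and let $r(\cdot)$ be continuous with $|r(t)-\bar r|\le c_1q$ on $[t_0,t_1]$. If a solution of (1) has $|\theta(t_0)|\ge C_1/q^2$ and $\Phi_{\bar r}(\theta(t_0))\ge q|\theta(t_0)|^2$, then*

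$$|\theta(t_1)|^2\ge e^{q(t_1-t_0)}|\theta(t_0)|^2 .$$

*Proof.* See Appendix A.5. □

**Theorem 1.** *Let the inputs be in convex position, and let Assumptions 1 and 2 hold. For every $F^\circ$ there is a constant $C$ such that, for all $m,t\ge3$ and every admissible initialization,*

$$\mathcal R(t)\le\ell(F^\circ)+C\big(\log\log\min(t,m)\big)^{-1/(p+5)}.$$

*Proof.* Let $M=\min(t,m)$, and suppose that $\mathcal R(t)\ge\ell(F^\circ)+\varepsilon$ with $\varepsilon\in(0,1]$. Since $\mathcal R\le C$, it suffices to prove that $\varepsilon^{p+5}\log\log M\le C$.

Take $\eta$ from Lemma 4 and put $q=c_0\eta^2$. Consider any $T$ with

$$C_2\,\varepsilon^{-4p}\le\log T\le c_2\,\varepsilon^{p}\log M. \tag{8}$$

Take $S$ and $\lambda$ from Proposition 2, and put

$$H=(C_0+2)\lambda/q\le C\varepsilon^{-p-2}\log T .$$

If $c_2$ is small enough, then $T\le t$ and $\lambda\le\beta\log m$. If $C_2$ is large enough, then $T\ge B_0/\varepsilon$, $S\ge\max(K/\eta,C_1/q^2)$ and $H\le T$. By (6), we may also assume that $\|W\|^2<T^2$ on $[0,2T]$.

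The loss is non-increasing, so Lemma 4 provides a set $E$. Fix $t_0\in E$. By admissibility, at least $e^{-C_0\lambda}m$ neurons start in the ball of Proposition 2. This ball depends on the trajectory, but admissibility covers all balls at once.

Suppose that $|r-r(t_0)|\le c_1q$ throughout $[t_0,t_0+H]$. Then Proposition 3 applies to each of these neurons and gives

$$\|W(t_0+H)\|^2\ge e^{-C_0\lambda}e^{qH}=e^{2\lambda}\ge T^2 .$$

This is a contradiction. Hence $\int_{t_0}^{t_0+H}|\dot r|\ge c_1q$ for every $t_0\in E$. Integrating over $E$ gives $H\,V(2T)\ge c_1q|E|$, and so

$$V(2T)\ge c\,\varepsilon^{p+5}\,\frac{T}{\log T}. \tag{9}$$

Divide by $T^2$, integrate over the range (8), and apply Lemma 3. We obtain

$$\varepsilon^{p+5}\Big(\log\log M-5p\log\frac1\varepsilon-\log\frac{C_2}{c_2}\Big)\le C .$$

This also holds when the range (8) is empty, because the bracket is then negative. The function $\varepsilon^{p+5}\log(1/\varepsilon)$ is bounded on $(0,1]$, so the claim follows. □

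**Remark 1.** The constant does not depend on $m$. Any infinite-width limit of the loss curves therefore satisfies the same bound with $t$ in place of $\min(t,m)$, and tends to zero.

**Remark 2.** SoftPlus with Gaussian initialization does not satisfy both assumptions with the same $p$. In that case Lemma 2 holds with $e^{-C_0\lambda^2}$ for $\lambda\le\beta\sqrt{\log m}$, and (9) becomes $V(2T)\ge c_\varepsilon T/\log^2T$. This does not contradict Lemma 3. However, $V(2T)\le C\sqrt T\sup_{[0,2T]}(1+\|W\|)$. So an excess loss $\varepsilon$ can persist only if

$$\sup_{[0,2T]}\|W\|\ge c_\varepsilon\sqrt T/\log^2T$$

for all large $T$, up to a horizon that tends to infinity with $m$. This is within logarithms of the fastest growth that (2) allows.

## 6 Zero loss at finite width

Theorem 1 leaves room for a bad local minimum whose loss decreases with the width. We exclude this with two standard tools, a Sard-type theorem and Carathéodory's theorem.

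Call $v$ a *generalized critical value* of a $C^1$ function $f$ on a Euclidean space if there are points $u_k$ with $f(u_k)\to v$ and $(1+|u_k|)|\nabla f(u_k)|\to0$.

**Theorem 2** (D'Acunto, 2000; van den Dries & Miller, 1996). *A $C^1$ function on a Euclidean space that is definable in an o-minimal expansion of the real field has finitely many generalized critical values.*

The real field with the exponential and the error function is o-minimal (Wilkie, 1999). Both activations in Lemma 1 and the three losses in Section 3 are definable in it.

Let $\mathcal K_m$ be the set of generalized critical values of $\mathcal R$ at width $m$.

**Lemma 5.** *For every $m$, $\mathcal K_m\subset\mathcal K_{m'}$, where $m'=Nd_Y+1$.*

*Proof.* The array $(F_i(W)-b)_i$ is the average of $m$ vectors in $\mathbb R^{Nd_Y}$, one for each neuron. By Carathéodory's theorem, it is a convex combination of $m'$ of them, with coefficients $\pi_j$ and with repetitions allowed. Keep $b$ and the corresponding $w_j$, and replace each $a_j$ by $m'\pi_ja_j$.

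The resulting network has width $m'$ and the same outputs, loss and residual. By (1), its norm and its gradient norm are at most constant multiples of the original ones, with constants depending only on $m$ and $m'$. Apply this construction to each term of a sequence that defines a generalized critical value. □

**Theorem 3.** *Let the inputs be in convex position, let Assumptions 1 and 2 hold, and let $\sigma$ and $\ell$ be definable in a common o-minimal expansion of the real field. Then*

$$\lim_{m\to\infty}\ \mathbb P\Big(\lim_{t\to\infty}\mathcal R(t)=0\Big)=1 .$$

*In particular, this holds for all labels and for the squared, logistic and cross-entropy losses in each of the following cases:*

- *SoftPlus, with Laplace or logistic initialization of any scale;*
- *the Gaussian smoothing of ReLU, with Gaussian initialization of any scale.*

*Proof.* By Theorem 2, there is $v_0>0$ such that $\mathcal K_{m'}$ does not meet $(0,v_0)$. Choose $F^\circ$ with $\ell(F^\circ)<v_0/2$. By Theorem 1, if $m$ is large and the initialization is admissible, then $v=\lim_t\mathcal R(t)<v_0$.

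By (2), there are times $t_k\to\infty$ with $(1+t_k)\|\dot W(t_k)\|^2\to0$. Together with (6), this shows that $v\in\mathcal K_m$. Lemma 5 then forces $v=0$. By Lemma 2, the initialization is admissible with probability tending to one. □

## 7 Conclusion and future work

On normalized data, wide SoftPlus networks have bad local minima, and these can trap a compactly supported initialization at every width. If the initialization has exponential tails, gradient flow avoids all of them with high probability and reaches zero loss, whatever the labels are. The theorem does not assume that the weights converge or stay bounded.

The result has clear limits. Our bounds on time and width are doubly exponential in a power of the inverse accuracy, and we do not claim that they are sharp. For SoftPlus with Gaussian initialization, we have only the conditional statement of Remark 2. Inputs inside the convex hull are not covered, because no rectifier neuron can be active on such a point alone. The method does not cover GELU, SiLU or Mish, where a waking neuron is stopped at the minimum of the activation. Nor does it cover bounded activations, whose neurons do not grow exponentially. These cases and deeper networks are natural next questions.

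## References

Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

Z. Chen, E. Vanden-Eijnden, and J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.

L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

D. D'Acunto. Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Annales Polonici Mathematici*, 75:35–45, 2000.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.

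T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 2022.

F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, and J. Brea. Flat channels to infinity in neural loss landscapes. *NeurIPS*, 2025.

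S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 115, 2018.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR*, 22, 2021.

V. A. Pliss. On a conjecture of Smale. *Differentsial'nye Uravneniya*, 8:268–282, 1972.

L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 5:397–421, 1999.

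## A Appendix

### A.1 Proof of Proposition 1

**Step 1: the data.** The seven functions $1,\sigma,\sigma',z\sigma',\sigma'',z\sigma'',z^2\sigma''$ are linearly independent. Indeed, a relation $P_2\sigma''+P_1\sigma'+\alpha\sigma+\alpha_0=0$ with polynomials $P_1,P_2$ extends to the half-plane $\operatorname{Re}z<0$. At each point $(2k+1)\pi\mathrm i$, the function $\sigma''$ has a double pole, $\sigma'$ has a simple pole, and $\sigma$ has a logarithmic singularity. So $P_2$ has infinitely many zeros and vanishes. Then $P_1$ vanishes for the same reason, and $\alpha=\alpha_0=0$.

We can therefore choose distinct reals $z_1,\dots,z_7$ and coefficients $\rho_1,\dots,\rho_7$ with

$$\sum_k\rho_k\,(1,\sigma,\sigma',z\sigma',\sigma'',z\sigma'',z^2\sigma'')(z_k)=(0,0,0,0,-1,0,-1).$$

Take $L>\max(1,|z_1|,\dots,|z_7|)$. Use the 14 inputs $(z_k,\pm\sqrt{L^2-z_k^2})$, which lie on a circle, with labels $\sigma(z_k)+\rho_k$.

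Consider the network of width one with $b^*=0$, $a^*=1$ and $w^*=(1,0,0)$. Let $F^*,r^*,\mathcal R^*$ be its output, residual and loss, and write $g^*=g_{r^*}$. Then $\mathcal R^*>0$ and $\nabla^2g^*(w^*)=-2\operatorname{diag}(1,L^2-1,1)$. Thus

$$\sum_i r_i^*=0,\qquad g^*(w^*)=0,\qquad\nabla g^*(w^*)=0,\qquad\nabla^2g^*(w^*)\prec0. \tag{10}$$

The Hessian of the loss is the quadratic form $|dF|^2-a^*\nabla^2g^*(w^*)[dw,dw]$. It is positive definite because $\mathbf 1$ and $\phi(w^*)$ are linearly independent, where $\phi(w)=(\sigma(w\cdot\xi_i))_i$.

By the implicit function theorem, every nearby dataset has a nearby critical point, which again satisfies (10). We keep the starred notation for it. Convex position is an open condition, and the constants below are uniform over nearby datasets.

**Step 2: every width.** Let $\mathcal U_\delta$ be the set where $|b-b^*|\le\delta$ and $|\theta_j-\theta^*|\le\delta$ for all $j$. Put $\Delta=F-F^*$ and $\omega^2=\frac1m\sum_j|w_j-w^*|^2$. For a small $\delta$ independent of $m$, (10) gives on $\mathcal U_\delta$

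$$\mathcal R-\mathcal R^*=\frac12|\Delta|^2-\frac1m\sum_ja_jg^*(w_j)\asymp|\Delta|^2+\omega^2. \tag{11}$$

So $m$ copies of $\theta^*$ form a local minimum. It is not global when $m\ge2$. To see this, give one neuron the output weight $ma^*$ and the others output weight zero. Move a second neuron to a point where $g^*\ne0$. The output is still $F^*$, but the gradient is now nonzero.

**Step 3: trapping.** Let $\bar a=\frac1m\sum_ja_j$. Let $Z$ be the direction with bias component $b-b^*$ and $j$-th neuron component $(\bar a-a^*,w_j-w^*)$. We have

$$\Delta=(b-b^*)\mathbf 1+(\bar a-a^*)\phi(w^*)+\frac1m\sum_ja_j\big(\phi(w_j)-\phi(w^*)\big).$$

It follows that $\|Z\|^2\le C(|\Delta|^2+\omega^2)$ and $dF[Z]=\Delta+O(\|Z\|^2)$. Differentiating the identity in (11) gives

$$d\mathcal R[Z]\ge|\Delta|^2+c\,\omega^2-C\delta\|Z\|^2 .$$

For small $\delta$, we conclude that $\|\nabla\mathcal R\|^2\ge c(\mathcal R-\mathcal R^*)$ on $\mathcal U_\delta$.

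Start the flow in $\mathcal U_{\delta_0}$. While it remains in $\mathcal U_\delta$, we have $|\Delta(t)|\le C\delta_0e^{-ct}$. Since $r=r^*-\Delta$, equations (1) and (10) give, for almost every $t$,

$$\tfrac d{dt}|w_j-w^*|\le-c|w_j-w^*|+C|\Delta|,\qquad|\dot a_j|+|\dot b|\le C|w_j-w^*|+C|\Delta| .$$

So the flow stays in $\mathcal U_{C\delta_0}$. If $C\delta_0<\delta$, it never leaves $\mathcal U_\delta$, and $\mathcal R(t)\to\mathcal R^*$.

Let $U$ be the ball of radius $\delta_0/2$ about $(1,1,0,0)$. Restrict to datasets for which $|b^*|<\delta_0$ and $\theta^*\in U$. □

### A.2 Proof of Lemma 1

For SoftPlus, $\sigma''=\sigma'(1-\sigma')$ and $\sigma'(z)\le e^z$. For the Gaussian smoothing, $\sigma'$ and $\sigma''$ are the standard normal distribution function and density. In that case (a) and (b) are the usual Mills ratio and tail bounds. Both activations satisfy $\sigma(z)-z=\sigma(-z)$, which gives (c).

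Now suppose that Assumption 1 holds. The function $\sigma'$ is non-decreasing, so (c) forces $\sigma'\le1$. For $z\ge0$, it also gives $z(1-\sigma'(z))\le\int_0^z(1-\sigma')\le C$. Integrating (a) gives the lower bound in (4). The upper bounds in (4) follow from (a), (b) and $\sigma(-\infty)=0$. Together these estimates prove (3).

For $z\ge-1$, inequality (5) holds because $\sigma'(z)\ge\sigma'(-1)>0$. For $z\le-1$ and $\Gamma\ge1$, monotonicity of $\sigma'$ gives $\sigma(z)\le\Gamma|z|\sigma'(z)+\sigma(\Gamma z)$. By (4), $\sigma(\Gamma z)\le C\sigma'(z)$ when $\Gamma$ is a large constant. □

### A.3 Proof of Lemma 2

The first property follows from the law of large numbers.

For an integer $k\ge1$, consider the grid cubes of side $e^{-k}/\sqrt n$ that lie inside $\{|\theta|\le k^{1/p}\}$. There are at most $e^{Ck}$ of them. By Assumption 2, each has probability at least $e^{-Ck}$.

Choose $\beta$ so that $e^{-Ck}\ge m^{-1/2}$ whenever $k\le\beta\log m+1$ and $m$ is large. By Chernoff's bound, a given cube receives less than half its expected number of neurons with probability at most $e^{-\sqrt m/8}$. The union bound over all these cubes and all these $k$ tends to zero.

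A ball as in the second property contains a cube of level $k=\lceil\lambda\rceil\le2\lambda$, namely one that contains its center. The claim follows for a suitable $C_0$. □

### A.4 Proof of Proposition 2

We build one trajectory backward in time and then bound its sensitivity. The constants $\Gamma,k,D,A_0,K$ are chosen in this order. The hypothesis $S\ge K/\eta$ makes $T$ as large as we need. It also gives $1/\eta\le S$, so that $1/\eta$ is at most a power of $\log T$.

**Step 1: coordinates.** Let $i$ and $e$ be as in (7), and put $\kappa=|\xi_i|^2\ge1$. By convex position, there is a vector $u$ with

$$u\cdot\xi_i=0,\qquad u\cdot\xi_l\le-1\quad(l\ne i).$$

Write $w=z\xi_i/\kappa+v$, where $z=w\cdot\xi_i$ and $v\perp\xi_i$.

By (4), choose $\Gamma\ge2$ with $\sigma'(1-\Gamma S)\le T^{-2}$. Then choose $k\ge0$ with $\sigma'(-\Gamma S)\ge T^{-k}$. The function

$$\tau(z)=\int_z^S\frac{dy}{\sigma'(y)}$$

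is decreasing, with $\tau(S)=0$ and $\tau(-\Gamma S)\ge T^2$.

Put $A=A_0S/\eta$ with $A_0\ge2$, and consider the region

$$-\Gamma S\le z\le2S,\qquad|v-DSu|\le1,\qquad|a-Ae|\le\frac{\eta A}{2B}. \tag{12}$$

Within distance $1$ of this region, $w\cdot\xi_l\le-DS+C\Gamma S$ for all $l\ne i$. By (4), we can choose $D$ so that $\sigma,\sigma',\sigma''$ are at most $T^{-k-3}$ at these pre-activations. Hence the samples $l\ne i$ contribute at most $T^{-k-2}$ to each of $\Phi_r$, $\nabla\Phi_r$ and $\nabla^2\Phi_r$ there. In the region (12), equation (1) becomes

$$\dot a=r_i\sigma(z)+O(T^{-k-2}),\quad\dot z=\kappa(a\cdot r_i)\sigma'(z)+O(T^{-k-2}),\quad\dot v=O(T^{-k-2}). \tag{13}$$

**Step 2: the backward trajectory.** Let $\bar\theta$ solve (1) with $a=Ae$, $z=S$ and $v=DSu$ at time $t_0$. We claim that it stays in (12) on $[0,t_0]$.

Use backward time $s=t_0-t$, and consider any interval $[0,s_1]\subset[0,t_0]$ on which (12) holds. By (13),

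$$\frac d{ds}\tau(z)=\kappa\,a\cdot r_i+O(T^{-2}).$$

We have $|a\cdot r_i-Ae\cdot r_i|\le\eta A/2$ and $\eta A=A_0S$. Integrating and using (7) gives

$$\frac{A_0S}4\,s\le\tau(z)\le CAT<T^2. \tag{14}$$

So $-\Gamma S<z\le S$. By (13), we also have $|v-DSu|\le C/T<1$.

Let $h\ge0$ be non-decreasing. By (14), $z\le\tau^{-1}(A_0Ss/4)$. A change of variables gives

$$\int_0^{s_1}h(z)\,ds\le\frac4{A_0S}\int_{-\Gamma S}^S\frac{h(y)}{\sigma'(y)}\,dy .$$

Take $h=\sigma$ and use (5), and then take $h=\sigma'$. With constants independent of $A_0$, we obtain

$$\int_0^{s_1}\sigma(z)\,ds\le\frac{CS}{A_0},\qquad\int_0^{s_1}\sigma'(z)\,ds\le\frac C{A_0}. \tag{15}$$

Therefore $|a-Ae|\le CS/A_0+C/T$. For large $A_0$, this is less than $A_0S/(2B)=\eta A/(2B)$. All the inequalities in (12) are thus strict on $[0,s_1]$, and the claim follows by continuation.

**Step 3: a ball around it.** Consider points within distance $S^{-p}$ of $\bar\theta(t)$. By Assumption 1(a), the derivative of $\log\sigma'$ is at most $CS^{p-1}$ on the corresponding range of $z$. So $\sigma'$ changes there by at most a constant factor, and at these points

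$$\|\nabla^2\Phi_{r(t)}\|\le CAS^{p-1}\sigma'(\bar z(t))+T^{-2}.$$

By (15), the integral of the right side over $[0,t_0]$ is at most $CS^p/\eta$.

Since $\lambda\ge KS^p/\eta$, Grönwall's inequality applies when $K$ is large. It shows that every solution starting within $e^{-\lambda}$ of $\bar\theta(0)$ stays within $e^{-S^p}<S^{-p}$ of $\bar\theta(t)$ on $[0,t_0]$. By (12), $|\bar\theta(t)|\le CS/\eta$. So for large $K$, the initial ball lies inside $\{|\theta|\le KS/\eta\}=\{|\theta|\le\lambda^{1/p}\}$.

Finally, (7) gives $e\cdot r_i(t_0)\ge\eta$. At time $t_0$, each of these solutions therefore has

$$a\cdot r_i\ge A_0S-B\ge S,\qquad\sigma(z)\ge S/2,\qquad S\le A-1\le|\theta|\le CS/\eta .$$

Hence $\Phi_{r(t_0)}(\theta)\ge S^2/2-T^{-2}\ge c_0\eta^2|\theta|^2$. □

### A.5 Proof of Proposition 3

Write $\Phi=\Phi_{\bar r}$ and $\rho=|\theta|$, and assume $\rho\ge1$. Let $\hat\theta=\theta/\rho=(\alpha,\omega)$, and define

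$$Q=\Phi(\theta)/\rho^2,\qquad y=\rho\nabla Q=\nabla\Phi/\rho-2Q\hat\theta .$$

For every $r$ we have $|\nabla\Phi_r|\le C|r|\rho$. Also $|Q|\le C$. By (3), the function $z\sigma'(z)-\sigma(z)$ is bounded. Hence $|\theta\cdot\nabla\Phi-2\Phi|\le C\rho$, which means that $|y\cdot\hat\theta|\le C/\rho$.

Along the solution, $\dot\theta/\rho=y+2Q\hat\theta+O(c_1q)$. Therefore

$$\dot Q\ge|y|^2-Cc_1q|y|-C/\rho,\qquad\frac d{dt}\log\rho\ge2Q-Cc_1q-C/\rho. \tag{16}$$

We now find a level of $Q$ on which $|y|$ is bounded below. Put

$$P=\{l:w\cdot\xi_l>\sqrt\rho\},\qquad Z=\{l:|w\cdot\xi_l|\le\sqrt\rho\}.$$

Let $\Pi$ be the orthogonal projection onto $\{\xi_l:l\in Z\}^\perp$, and let

$$G=\sum_{l\in P}\bar r_l(\Pi\xi_l)^\top,\qquad M_{P,Z}=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

For $l\in Z$ we have $|\omega\cdot\xi_l|\le\rho^{-1/2}$. There are finitely many possible sets $Z$, so $|\omega-\Pi\omega|\le C\rho^{-1/2}$. By (3),

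$$\nabla_a\Phi/\rho=G\omega+O(\rho^{-1/2}),\qquad\Pi\nabla_w\Phi/\rho=G^\top\alpha+O(\rho^{-1/2}).$$

Applying $\Pi$ to the second block of $y$ gives

$$|y|\ge|(M_{P,Z}-2Q)\hat\theta|-C\rho^{-1/2}.$$

Let $\Sigma$ be the union of the spectra of the symmetric matrices $M_{P,Z}$, over all disjoint $P,Z\subset\{1,\dots,N\}$. This set does not depend on $\theta$, and it has at most $J=3^Nn$ elements. Since $\hat\theta$ is a unit vector,

$$|y|\ge\operatorname{dist}(2Q,\Sigma)-C\rho^{-1/2}. \tag{17}$$

The $J$ intervals of radius $q/(3J)$ around these elements cannot cover $[q,2q]$. So there is $q'\in[q/2,q]$ with $\operatorname{dist}(2q',\Sigma)\ge q/(3J)$.

Choose $C_1$ large and $c_1$ small, and consider the region

$$\Omega=\{Q\ge q',\ \rho\ge C_1/q^2\}.$$

On the part of $\Omega$ where $Q=q'$, (17) gives $|y|\ge q/(6J)$, and then (16) gives $\dot Q>0$. On all of $\Omega$, (16) gives $\frac d{dt}\log\rho\ge q/2$. The solution starts in $\Omega$, so it cannot leave $\Omega$ before time $t_1$. Integrating the last inequality proves the proposition. □
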